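# Exact PSK Detection on Square Gaussian MIMO Channels: A Time–SNR Tradeoff and Its Conditional Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact decoder for multiple-input multiple-output (MIMO) detection returns a globally optimal solution on every input. We study its running time as a function of the signal-to-noise ratio (SNR), for $n\times n$ complex Gaussian channels and $M$-PSK symbols with $M=2^l\ge4$ fixed. In this setting, the standard eigenvalue condition for global optimality requires an SNR above $n^4$. We construct an exact decoder that, with high probability, uses $\mathrm{poly}(n)\exp(\widetilde O(n/\mathrm{SNR}^{\gamma}))$ real arithmetic operations, where $\gamma=7/3$ for $M=4$ and $\gamma=7/4$ for $M\ge8$. Up to logarithmic factors, it runs in polynomial time once the SNR reaches $n^{3/7}$ and $n^{4/7}$, respectively. At these SNRs, sphere decoding still visits $\exp(\Omega(n/\mathrm{SNR}))$ nodes. The decoder rests on a spectral certificate that also applies, with random symbols, to any fixed channel satisfying an explicit incoherence condition. We then show that both values of $\gamma$ are optimal among all exact decoders when the SNR is a fixed positive power of $n$, assuming a hardness hypothesis for a planted vector problem. The hypothesis is unproved; we prove its analogue for low-degree polynomials.

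## 1. Introduction

A MIMO system with $n$ inputs and $m$ outputs is described by
$$r=Hx^*+v,\tag{1.1}$$
with channel matrix $H\in\mathbb C^{m\times n}$, transmitted vector $x^*$, and noise $v$. We consider $M$-ary phase-shift keying (PSK), so the entries of $x^*$ lie in the set $\mathcal X$ of $M$-th roots of unity. Throughout, $M=2^l\ge4$ is fixed. Maximum-likelihood detection is the problem
$$\min_{x\in\mathcal X^n}\ F(x)\triangleq\|Hx-r\|^2,\tag{P}$$
which is NP-hard in general [20].

Three lines of work are relevant here. Tree search methods, such as the sphere decoder, solve (P) exactly. Their cost as a function of the SNR was studied by Hassibi and Vikalo [7], and Jaldén and Ottersten [10] proved that its expectation is exponential at every fixed SNR.

A second line gives checkable conditions for global optimality. Let $Q=H^\dagger H$. Extending a result of So [18], Lu et al. [14] proved that a semidefinite relaxation is tight if
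$$\lambda_{\min}(Q)\sin(\pi/M)>\|H^\dagger v\|_\infty .\tag{1.2}$$
Jiang et al. [12] refined (1.2) into a matrix inequality. Zhao, Li, Chen, and Liu [23], whose paper is our starting point, showed that (1.2) also makes their quadratic programming relaxation tight, and they used it in the convergence theory of their PN-QP method. Their experiments succeed on square channels at moderate SNR. However, for $m=n$ and in the normalization below, $\lambda_{\min}(Q)$ is of order $n^{-2}$ [6], so (1.2) requires an SNR above $n^4$.

A third line asks only to recover $x^*$ with high probability. For real square channels and binary symbols, Papailiopoulos [16] achieved this in polynomial time at SNR $2\log n$. Such a detector does not establish that its output solves the given instance of (P). This leaves open how much time an exact solution of (P) requires on a square channel.

We use the following **Gaussian model**. The dimensions satisfy $m=n+O(n^{4/5})$, the entries of $H$ are i.i.d. $\mathcal{CN}(0,1/n)$, $v\sim\mathcal{CN}(0,\sigma^2I)$, and $x^*$ is uniform on $\mathcal X^n$, all independently. Thus $\mathrm{SNR}=\mathbb E\|Hx^*\|^2/\mathbb E\|v\|^2=\sigma^{-2}$, as in [23]. The value of $\sigma$ is known and may depend on $n$. An **exact decoder** is a possibly randomized algorithm whose output, on every input $(H,r)$ on which it halts, is a global minimizer of (P).

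**Contributions.** Let
$$\gamma=7/3\quad\text{if }M=4,\qquad\gamma=7/4\quad\text{if }M\ge8 .$$

**Theorem 1.1.** *Consider the Gaussian model.*

*(i) There is a deterministic exact decoder that, for every SNR, halts with probability $1-o(1)$ within*
$$n^{C}\exp\!\big(Cn\log^{32}n\,/\,\mathrm{SNR}^{\gamma}\big)$$
*operations, where $C$ depends only on $M$.*

*(ii) Assume Hypothesis 5.1. Let $\mathrm{SNR}=n^\alpha$ with $0<\alpha<1/\gamma$, and let $0<\varepsilon<1-\gamma\alpha$. Then every exact decoder halts within $\exp(n^{1-\gamma\alpha-\varepsilon})$ operations with probability only $o(1)$.*

Under the hypothesis, the best running time in this range is therefore $\exp(n^{1-\gamma\alpha+o(1)})$. The threshold for polynomial time is $n^{3/7+o(1)}$ for $M=4$ and $n^{4/7+o(1)}$ for $M\ge8$. We know of no earlier exact decoder proved to run in polynomial time on square channels at SNR $o(n)$. Proposition 4.4 shows that sphere decoding cannot do so at SNR $n^\alpha$ with $0<\alpha<1$.

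Two features of the proof explain the exponents. Firstly, the difference between $x^*$ and a better feasible point has a small Rayleigh quotient $\lambda$ with respect to $Q$. It then has at most about $n\lambda$ nonzero entries and lies essentially in a subspace of dimension $n\sqrt\lambda$. Secondly, its entries are *skewed*, since every change of a PSK symbol points into the unit disc. We exclude such vectors by matrix inequalities on tensor powers of order about $n\lambda^{7/2}$. Up to logarithms, $\lambda=\sigma$ for $M\ge8$, and an extra identity gives $\lambda=\sigma^{4/3}$ for $M=4$.

The closest earlier results concern the certification of restricted isometry [4] and of sparse singular values [2]. Neither uses skewness. Our Cauchy–Schwarz step follows the treatment of third-order tensors in [9]. Trading time for signal strength through tensor powers goes back to [8, 17, 21]. The reduction in section 5 adapts the idea of Bandeira, Kunisky, and Wein [1] of hiding a planted vector in an extreme eigenspace.

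Section 2 reformulates global optimality. Section 3 develops the certificate for a fixed channel. Sections 4 and 5 prove the two parts of Theorem 1.1, and section 6 concludes.

We write $L=\log n$ with $n\ge4$, and $\kappa=2\sin(\pi/M)$ for the minimum distance of $\mathcal X$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|y\|_0$ counts nonzero entries. Constants $C$ may change between occurrences and do not depend on $n$. "With high probability" means with probability $1-o(1)$, and $O_P$, $o_P$ denote bounds in probability. Operations are real arithmetic operations, square roots, comparisons, and Gaussian samples. An eigendecomposition is counted as polynomially many operations.

## 2. Different Formulations for Global Optimality

In this section, we reduce the optimality of a candidate to the absence of certain error vectors.

Fix $x\in\mathcal X^n$, and let
$$X=\mathrm{Diag}(x),\qquad z=X^\dagger H^\dagger(r-Hx),\qquad\mathcal D=\{\omega-1\mid\omega\in\mathcal X\}.$$
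The feasible points of (P) are $x+Xy$ with $y\in\mathcal D^n$, and
$$F(x+Xy)-F(x)=\|HXy\|^2-2\,\mathrm{Re}(z^\dagger y).\tag{2.1}$$
Each entry of $y\in\mathcal D^n$ satisfies
$$|y_j|^2=-2\,\mathrm{Re}(y_j),\qquad\text{and either } y_j=0\text{ or }\kappa\le|y_j|\le2.\tag{2.2}$$
In particular, $\|y\|_1\le\|y\|^2/\kappa$.

**Definition 2.1.** For $\lambda>0$, a nonzero $y\in\mathcal D^n$ is a *$\lambda$-weak move at $x$* if $\|HXy\|^2\le\lambda\|y\|^2$.

In place of $\lambda_{\min}(Q)$, we work with
$$K_\lambda=\lambda(Q+\lambda I)^{-1},\qquad\delta_\lambda=\max_j(K_\lambda)_{jj},\qquad w_\lambda=\max_{i\ne j}|(K_\lambda)_{ij}| .$$
The matrix $K_\lambda$ is the error covariance of the linear minimum mean square error estimator at noise variance $\lambda$. We have $0\prec K_\lambda\preceq I$ and $w_\lambda\le\delta_\lambda$, and $\delta_\lambda$ is nondecreasing in $\lambda$.

Let $b_j$ be the $j$-th column of $K_\lambda^{1/2}$, and let $P_j=b_jb_j^\dagger$. These matrices do not depend on $x$, and
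$$\sum_jP_j=K_\lambda\preceq I,\qquad P_j^2\preceq\delta_\lambda P_j.\tag{2.3}$$
The change of variables $u=K_\lambda^{-1/2}Xy$ gives
$$y_j=\bar x_jb_j^\dagger u,\qquad|y_j|^2=u^\dagger P_ju,\qquad\|u\|^2=\|y\|^2+\|HXy\|^2/\lambda.\tag{2.4}$$
Finally, define
$$R_1=\sum_j\mathrm{Re}(z_j)P_j,\qquad R_2=\sum_j\mathrm{Im}(z_j)\,\bar x_j^2\,\bar b_jb_j^\dagger .$$

**Proposition 2.2.** *Suppose that there is no $\lambda$-weak move at $x$, and that one of the following holds:*
$$\lambda\sin(\pi/M)\ge\|z\|_\infty;\tag{N1}$$
$$M=4\quad\text{and}\quad\|R_1\|+\|R_2\|\le\lambda/2.\tag{N2}$$
*Then $x$ is the unique global minimizer of (P).*

*Proof.* Suppose that $y\in\mathcal D^n$ is nonzero and $F(x+Xy)\le F(x)$. By (2.1), $\|HXy\|^2\le2\,\mathrm{Re}(z^\dagger y)$. Under (N1), the right-hand side is at most $2\|z\|_\infty\|y\|^2/\kappa\le\lambda\|y\|^2$.

If $M=4$, then $\mathcal D=\{0,-1\pm\mathrm i,-2\}$, and each of these points satisfies $2\,\mathrm{Im}(y_j)=-\mathrm{Im}(y_j^2)$. Under (N2), equations (2.2) and (2.4) thus give
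$$2\,\mathrm{Re}(z^\dagger y)=-u^\dagger R_1u-\mathrm{Im}(u^\top R_2u)\le\frac\lambda2\|u\|^2=\frac\lambda2\|y\|^2+\frac12\|HXy\|^2 .$$
In both cases $y$ is a $\lambda$-weak move, a contradiction. ∎

## 3. Spectral Certificate for MIMO Detection

In this section, $H$ is an arbitrary fixed matrix. Take $0<\lambda\le\mu$, write $\delta=\delta_\lambda$ and $w=w_\lambda$, and let $\bar s=4n\lambda/(\kappa^2\mu)$. We assume the incoherence condition
$$\delta_\mu L^3\le\eta,\qquad\bar s\,w^2\le L.\tag{A}$$
Here $\eta\in(0,\kappa^2/16]$ depends only on $M$ and is fixed in the proof of Theorem 3.3.

### 3.1. Properties of Weak Moves

Let $W=\mathrm{Re}(X^\dagger K_\lambda X)$. Then $\|W\|\le1$, $W_{jj}\le\delta$, and $|W_{ij}|\le w$ for $i\ne j$.

**Lemma 3.1.** *Assume (A) and $\|K_\mu x\|_\infty\le\kappa/4$. Let $y$ be a $\lambda$-weak move at $x$, and put $s=\|y\|_0$ and $p_j=|y_j|^2$. Then*
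$$s\le\bar s,\qquad\sum_{j<i}W_{ij}p_ip_j\ge\frac{\kappa^6s}{32},\qquad\frac1s\le\frac{256\,w}{\kappa^6}.$$

*Proof.* We have $(I-K_\mu)^2=Q^2(Q+\mu I)^{-2}\preceq Q/(4\mu)$. By (2.2),
$$\frac12\|y\|^2=-\mathrm{Re}(x^\dagger Xy)\le\|K_\mu x\|_\infty\|y\|_1+\sqrt n\,\|(I-K_\mu)Xy\|\le\frac14\|y\|^2+\frac12\sqrt{\frac{n\lambda}\mu}\,\|y\| .$$
Hence $\kappa^2s\le\|y\|^2\le4n\lambda/\mu$, which is the first claim.

Applying (2.2) again,
$$\frac12\|p\|^2=-\mathrm{Re}(p^\top y)=-\mathrm{Re}\big((Xp)^\dagger K_\lambda^{1/2}u\big)\le(p^\top Wp)^{1/2}\|u\| .$$
By (2.4), $\|u\|^2\le2\|y\|^2\le2\|p\|^2/\kappa^2$. Therefore $p^\top Wp\ge\kappa^2\|p\|^2/8$. The diagonal of $W$ contributes at most $\delta\|p\|^2\le\kappa^2\|p\|^2/16$. Since $\|p\|^2\ge\kappa^4s$, the second claim follows.

The sum in the second claim is also at most $w(\sum_jp_j)^2/2\le8ws^2$. This gives the third claim. ∎

### 3.2. The Lifted Inequalities

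For a Hermitian $n\times n$ matrix $S$ and an integer $\ell\ge1$, define the $n^\ell\times n^\ell$ matrix
$$S^{[\ell]}=\frac1\ell\sum_{k=1}^{\ell}I^{\otimes(k-1)}\otimes S\otimes I^{\otimes(\ell-k)} .$$
If $\hat u$ is a unit vector and $\psi=\hat u^{\otimes\ell}$, direct expansion gives
$$\psi^\dagger S^{[\ell]}\psi=\hat u^\dagger S\hat u,\qquad\psi^\dagger(S^{[\ell]})^2\psi\le(\hat u^\dagger S\hat u)^2+\frac1\ell\,\hat u^\dagger S^2\hat u.\tag{3.1}$$

Let $Z_i=\sum_{j<i}W_{ij}P_j$. For each integer $s\ge1$, set
$$\ell_s=1+\Big\lfloor\frac{s^2w^2\delta^2L^2}{\eta}\Big\rfloor,\qquad q_s=\frac4{\kappa^2s},$$
$$V_s=\Big(q_s+\frac\delta{\ell_s}\Big)\Big(4L^2q_s^2+\frac{9w^2\delta L}{\ell_s}\Big),\qquad\theta_s=\sqrt{\frac{10\,\ell_sL}{V_s}} .$$

**Algorithm 1 (Certificate).** Input: $x\in\mathcal X^n$, and $H,\lambda,\mu$ satisfying (A).

1. Check that $\|K_\mu x\|_\infty\le\kappa/4$.
2. Check that $\|Z_i\|\le3w\sqrt{\delta L}$ for $i=1,\dots,n$.
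3. For each integer $1\le s\le\min\{n,\bar s\}$, form $T_i=P_i^{[\ell_s]}\otimes Z_i^{[\ell_s]}$ and check that
$$\sum_iT_i\preceq\frac{\theta_s}2\sum_iT_i^2+\frac{5\ell_sL}{\theta_s}I.\tag{3.2}$$
4. Accept if all checks succeed.

We keep $\sum_iT_i^2$ as a matrix in (3.2). Its norm may be large, but its quadratic form is small at the tensor powers of a weak move.

### 3.3. Properties of the Certificate

We need the supermartingale inequality behind the matrix Freedman bound of Tropp [19].

**Lemma 3.2.** *Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. Let $S_i$ be a Hermitian $N\times N$ matrix determined by $\epsilon_1,\dots,\epsilon_{i-1}$. For fixed $\theta,t>0$, with probability at least $1-e^{-t}$,*
$$\sum_i\epsilon_iS_i\preceq\frac\theta2\sum_iS_i^2+\frac{\log N+t}\theta I .$$
*If the $S_i$ are deterministic, $N\le2n$, and $\sum_iS_i^2\preceq\nu^2I$, then $\|\sum_i\epsilon_iS_i\|\le3\nu\sqrt L$ with probability at least $1-2n^{-3}$.*

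*Proof.* Lieb's theorem states that, for Hermitian $Y$, the map $G\mapsto\mathrm{Tr}\exp(Y+\log G)$ is concave on positive definite matrices. By Jensen's inequality and $\log\cosh(\theta S)\preceq\theta^2S^2/2$,
$$\mathbb E_\epsilon\,\mathrm{Tr}\exp(Y+\theta\epsilon S)\le\mathrm{Tr}\exp(Y+\theta^2S^2/2).$$
Hence $\mathrm{Tr}\exp\sum_{i\le k}(\theta\epsilon_iS_i-\theta^2S_i^2/2)$ is a supermartingale in $k$ with initial value $N$. Markov's inequality gives the first claim. For the second, apply the first to $\pm S_i$ with $t=3L$ and the best $\theta$, and use $2(\log 2n+3L)\le9L$. ∎

**Theorem 3.3.** *Let $H$ and $0<\lambda\le\mu$ satisfy (A).*

*(i) If Algorithm 1 accepts $x$, there is no $\lambda$-weak move at $x$.*

*(ii) If $x$ is uniform on $\mathcal X^n$, Algorithm 1 accepts with probability $1-O(n^{-2})$.*

*(iii) Algorithm 1 uses $m\,n^{O(\bar\ell)}$ operations, where $\bar\ell=1+\bar s^2w^2\delta^2L^2/\eta$.*

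*Proof.* (i) Suppose that the algorithm accepts and that $y$ is a $\lambda$-weak move. Let $s$, $p$, and $u$ be as above. By Lemma 3.1, inequality (3.2) was checked for this $s$. Write $\ell=\ell_s$ and $q=q_s$, and define
$$\hat u=\frac u{\|u\|},\qquad\hat p_i=\hat u^\dagger P_i\hat u=\frac{p_i}{\|u\|^2},\qquad f_i=\hat u^\dagger Z_i\hat u=\sum_{j<i}W_{ij}\hat p_j .$$
Since $\kappa^2s\le\|y\|^2\le\|u\|^2\le8s$, Lemma 3.1 gives
$$\sum_i\hat p_i\le1,\qquad\hat p_i\le q,\qquad\sum_i\hat p_if_i\ge\frac{\kappa^6}{2048\,s}.\tag{3.3}$$

Repeatedly halving the index set writes the strictly lower triangular part of $W$ as a sum of $\lceil\log_2n\rceil\le2L$ matrices. Each consists of submatrices of $W$ on disjoint rows and columns, so each has norm at most one. Consequently, $\|f\|^2\le4L^2\|\hat p\|^2\le4L^2q$.

Let $\Psi=\hat u^{\otimes2\ell}$. By (3.1), $\Psi^\dagger T_i\Psi=\hat p_if_i$. By (2.3), (3.1), and Step 2,
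$$\sum_i\Psi^\dagger T_i^2\Psi\le\sum_i\hat p_i\Big(\hat p_i+\frac\delta\ell\Big)\Big(f_i^2+\frac{9w^2\delta L}\ell\Big)\le\Big(q+\frac\delta\ell\Big)\Big(q\|f\|^2+\frac{9w^2\delta L}\ell\Big)\le V_s .$$
Evaluating (3.2) at $\Psi$ now gives $\sum_i\hat p_if_i\le\sqrt{10\ell LV_s}$. Together with (3.3), this yields
$$\Big(\frac{\kappa^6}{2048}\Big)^2\le10\,\ell Ls^2V_s\le C\Big(\frac{\ell L^3}s+sw^2\delta L^2+\delta L^3+\frac{s^2w^2\delta^2L^2}\ell\Big).\tag{3.4}$$

By (A), we have $sw^2\le L$ and $wL^3\le\delta L^3\le\eta$. Thus the second and third terms in parentheses are at most $\eta$. The fourth is at most $\eta$ by the choice of $\ell$. For the first, Lemma 3.1 gives
$$\frac{\ell L^3}s\le\frac{L^3}s+\frac{sw^2\delta^2L^5}\eta\le CwL^3+\frac{\delta^2L^6}\eta\le C\eta .$$
All these constants depend only on $M$. We fix $\eta$ small enough that (3.4) is impossible.

(ii) Since $-1\in\mathcal X$, we may write $x_j=\epsilon_jx_j'$, where $x'$ is uniform on $\mathcal X^n$ and the $\epsilon_j$ are independent uniform signs. Condition on $x'$.

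For Step 1, note that $\sum_j|(K_\mu)_{ij}|^2\le(K_\mu)_{ii}\le\delta_\mu$. Hoeffding's inequality, applied to real and imaginary parts, bounds the failure probability by $4n\exp(-\kappa^2/(64\delta_\mu))=O(n^{-2})$.

Next, $W_{ij}=\epsilon_i\epsilon_jW'_{ij}$, where $W'$ is determined by $x'$. Hence
$$Z_i=\epsilon_i\sum_{j<i}\epsilon_jW'_{ij}P_j,\qquad\sum_{j<i}(W'_{ij}P_j)^2\preceq w^2\delta I .$$
By the second part of Lemma 3.2, Step 2 fails with probability at most $2n^{-2}$.

The same formula shows that $T_i$ equals $\epsilon_i$ times a matrix determined by $\epsilon_1,\dots,\epsilon_{i-1}$. Apply the first part of Lemma 3.2 with $N=n^{2\ell_s}$, $\theta=\theta_s$, and $t=3L$. Since $\log N+t\le5\ell_sL$, inequality (3.2) fails with probability at most $n^{-3}$ for each $s$.

(iii) Once $Q$ is formed, the algorithm performs polynomially many sums, products, and eigendecompositions of matrices of order at most $n^{2\bar\ell}$. ∎

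*Remark 3.4.* Algorithm 1 does not use $r$. With probability $1-O(n^{-2})$ over $x^*$, it therefore certifies the optimality of $x^*$ simultaneously for all $v$ with $\lambda\sin(\pi/M)\ge\|H^\dagger v\|_\infty$. This is (1.2) with $\lambda$ in place of $\lambda_{\min}(Q)$, and $Q$ may be singular. The candidate may come from any method, including PN-QP.

## 4. Exact Algorithm for Problem (P)

In this section, we apply the certificate to the Gaussian model and prove Theorem 1.1(i).

### 4.1. The Decoder

Set
$$\mu=L^{-7},\qquad\lambda=\max\{n^{-1/3},\ \sigma^{4\gamma/7}L^2\}.\tag{4.1}$$
The exponent $4\gamma/7$ equals $1$ for $M\ge8$ and $4/3$ for $M=4$.

**Algorithm 2 (Exact decoder).**

1. If $\lambda>\mu$ or (A) fails, go to Step 4.
2. Obtain $x$ by rounding each entry of $(Q+\mu I)^{-1}H^\dagger r$ to a nearest point of $\mathcal X$.
3. If (N1) or (N2) holds and Algorithm 1 accepts $x$, return $x$.
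4. Solve (P) by exhaustive search.

By Proposition 2.2 and Theorem 3.3(i), the output is a global minimizer on every input. To bound the running time, we use the following lemma, proved in Appendix A.

**Lemma 4.1.** *Let $H$ be as in the Gaussian model, and let $\lambda=\lambda(n)$ be any sequence with $\lambda=o(1)$ and $\lambda=\Omega(n^{-1/3})$. With high probability,*
$$\delta_\lambda\le2\sqrt\lambda,\qquad w_\lambda^2\le5\sqrt\lambda\,L/n,$$
*and $Q$ has at least $n\sqrt\lambda/9$ eigenvalues in $[0,\lambda]$.*

**Proposition 4.2.** *In the Gaussian model, suppose that (4.1) gives $\lambda\le\mu$. With high probability, Algorithm 2 returns $x^*$ in Step 3, $x^*$ is the unique minimizer of (P), and*
$$\bar\ell\le1+Cn\lambda^{7/2}L^{17}.\tag{4.2}$$

*Proof.* All estimates below hold with high probability. By Lemma 4.1, $\delta_\mu L^3\le2L^{-1/2}$ and $\bar sw^2\le C\sqrt\lambda L=o(L)$. Hence (A) holds. Moreover,
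$$\bar s^2w^2\delta^2L^2\le C(n\lambda L^7)^2\cdot\frac{\sqrt\lambda L}n\cdot\lambda L^2=Cn\lambda^{7/2}L^{17},$$
which gives (4.2). Since $x^*$ is independent of $H$, Algorithm 1 accepts $x^*$ by Theorem 3.3(ii).

The vector rounded in Step 2 is
$$x^*-K_\mu x^*+(Q+\mu I)^{-1}H^\dagger v .$$
The entries of the second term have modulus at most $\kappa/4$. Since $\sigma^2\le\mu$, the third term is, given $H$, Gaussian with covariance $\sigma^2Q(Q+\mu I)^{-2}\preceq K_\mu$. Its entries thus have modulus at most $2\sqrt{\delta_\mu L}=o(1)$. Each total error is less than $\kappa/2$, so $x=x^*$.

It remains to verify the noise condition at $x^*$. We have $z_j=\bar x_j^*(H^\dagger v)_j$. Given $v$, the entries of $H^\dagger v$ are i.i.d. $\mathcal{CN}(0,\|v\|^2/n)$, so $\|z\|_\infty\le2\sigma\sqrt L$. If $M\ge8$, then $\lambda\ge\sigma L^2$ and (N1) holds.

If $M=4$, write $x_j^*=\epsilon_jx_j'$ and condition on $H$, $v$, and $x'$. Changing the sign $\epsilon_j$ changes the sign of $z_j$ and leaves $(x_j^*)^2$ unchanged. Hence $R_1$ and $R_2$ are sums of fixed matrices with independent signs. Apply Lemma 3.2 and (2.3) to $R_1$ and to the Hermitian dilation $\left[\begin{smallmatrix}0&R_2\\R_2^\dagger&0\end{smallmatrix}\right]$, with $\nu^2=\delta\|z\|_\infty^2$. This gives
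$$\|R_1\|+\|R_2\|\le6\|z\|_\infty\sqrt{\delta L}\le17\,\sigma L\lambda^{1/4}=o(\lambda),$$
because $\lambda^{3/4}\ge\sigma L^{3/2}$. Thus (N2) holds, and uniqueness follows from Proposition 2.2. ∎

*Proof of Theorem 1.1(i).* If $\lambda\le\mu$, combine Theorem 3.3(iii), Proposition 4.2, and
$$\lambda^{7/2}\le n^{-7/6}+L^7/\mathrm{SNR}^{\gamma}.$$
If $\lambda>\mu$ and $n$ is large, then $L^{32}/\mathrm{SNR}^\gamma>1$. The stated bound then covers the cost $M^n\mathrm{poly}(n)$ of exhaustive search. ∎

*Remark 4.3.* Take $\lambda=n^{-2/7}L^{-5}$ and $\mu=L^{-7}$. The computation leading to (4.2) shows that, with high probability, (A) holds and every $\ell_s$ in Algorithm 1 equals one. Thus eigenvalue computations of order $n^2$ suffice to replace the factor of order $n^{-2}$ in (1.2) by $n^{-2/7}L^{-5}$.

### 4.2. Relation to Tree Search

Consider a search tree in which each branching fixes one more symbol in all $M$ ways, in any adaptive order. The *hull bound* of a node is the minimum of $F$ when its free symbols range over the convex hull of $\mathcal X$. The bound used by the sphere decoder leaves these symbols unconstrained and is no larger. The following observation is in the spirit of [10].

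**Proposition 4.4.** *In the Gaussian model, let $\mathrm{SNR}=n^\alpha$ with $0<\alpha<1$. With high probability, every node of depth at most $n\sigma^2/3000$ has hull bound strictly below the optimal value of (P). Hence a tree search that prunes by this bound, or by a weaker one, visits $\exp(\Omega(n/\mathrm{SNR}))$ nodes.*

*Proof.* Take $x=x^*$, and let $y_j^\circ=-1+\mathrm i\,\mathrm{sign}(\mathrm{Im}(z_j))\in\mathcal D$. With high probability, $x^*$ is optimal by Proposition 4.2, $\|H\|\le3$, and $\|z\|_\infty\le1$. By the law of large numbers, also $\mathrm{Re}(z^\dagger y^\circ)\ge n\sigma/2$.

At a node of depth $k$, put $y_j=ty_j^\circ$ on the free coordinates, where $t=\sigma/36$, and use the prescribed values elsewhere. The right-hand side of (2.1) is at most
$$9(2t^2n+4k)-tn\sigma+4k=40k-n\sigma^2/72<0 .\qquad∎$$

## 5. Lower Bound for Exact Decoders

In this section, we prove Theorem 1.1(ii) by a reduction from a planted vector problem.

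### 5.1. The Planted Vector Problem

Fix constants $a',a''>0$. The parameters are a dimension $d\le n$, a density $\rho=o(1)$, and a bias $\tau\in[0,1)$. For $i=1,\dots,2n$, put
$$(a_i,\rho_i)=\begin{cases}\big(a',\ (1+\tau)\rho/a'^2\big),&i\le n,\\ \big(a'',\ (1-\tau)\rho/a''^2\big),&i>n.\end{cases}$$
Draw $\beta_i\sim\mathrm{Bernoulli}(\rho_i)$ and $\zeta_i\sim\mathcal N(0,1)$, all independently, and let
$$\xi_i=\frac{a_i(\beta_i-\rho_i)}{\sqrt\rho}+\sqrt{\rho_i}\,\zeta_i .$$
Then $\mathbb E\xi_i=0$ and $|\mathbb E\xi_i^2-1|\le\tau$. The task is to distinguish two distributions of a matrix $A\in\mathbb R^{2n\times d}$.

- Under $\mathbb P_0$, the entries of $A$ are i.i.d. $\mathcal N(0,1)$.
- Under $\mathbb P_1$, $A=\xi g^\top+G(I-gg^\top)$, where $G\sim\mathbb P_0$, the vector $g$ is uniform on the unit sphere of $\mathbb R^d$, and $G,g,\xi$ are independent.

Let $D=\rho^2d^3/n^2$.

**Hypothesis 5.1.** *Fix $\nu>0$. Suppose that $\rho\le n^{-\nu}$, $n\tau^2/d\le n^{-\nu}$, and $D\ge n^{2\nu}$ for all large $n$. Then, for every randomized test using at most $\exp(Dn^{-\nu})$ operations, the acceptance probabilities under $\mathbb P_0$ and $\mathbb P_1$ differ by $o(1)$.*

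We use only the case $d\asymp n\sqrt\rho$, and only $\tau=0$ when $M\ge8$. The hypothesis is a skewed and noisy variant of the planted sparse vector conjecture in [15]; see [5] for related problems. It is the prediction of the low-degree method [13], in which polynomials of degree $k$ model algorithms of running time $\exp(\widetilde O(k))$.

**Proposition 5.2.** *If $n\tau^2=o(d)$ and $k_0=o(D)$, then*
$$\sup_{f\ne0,\ \deg f\le k_0}\frac{(\mathbb E_1f(A))^2}{\mathbb E_0f(A)^2}=1+o(1).$$

The proof is given in Appendix B.

*Remark 5.3.* Proposition 5.2 does not imply Hypothesis 5.1, and we do not derive the hypothesis from a standard assumption. Low-degree predictions can fail [11]. In particular, lattice reduction finds discrete planted vectors when the noise is exponentially small [3, 22]. The term $\sqrt{\rho_i}\,\zeta_i$ keeps our problem outside the guarantees of those algorithms.

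### 5.2. The Reduction

*Proof of Theorem 1.1(ii).* Let $\nu=\varepsilon/20$, and set
$$\rho=\sigma^{4\gamma/7}n^{-4\nu},\qquad d=\lfloor n\sqrt\rho/9\rfloor .$$
If $M\ge8$, take $\phi=\pi/4$, $\tau=0$, and $\chi=1$. If $M=4$, take $\phi=\pi/2$ and $\tau=\chi=\sigma^{1/3}n^{-2\nu}$. Put $a'=|e^{\mathrm i\phi}-1|$ and $a''=|e^{\mathrm i\phi}+1|$. In both cases,
$$D\asymp n\rho^{7/2}=n^{1-\gamma\alpha-14\nu},\qquad\frac{n\tau^2}d=O(n^{-2\nu}),\qquad\rho\ge n^{-2/7},\qquad\rho=o(\chi\sigma).\tag{5.1}$$
Thus Hypothesis 5.1 applies, and its time bound exceeds $\exp(n^{1-\gamma\alpha-\varepsilon})\,\mathrm{poly}(n)$.

Given $A$, with rows $A_1,\dots,A_{2n}$, we construct an instance of (P) in polynomial time.

*Step 1.* Draw $(H_0,v,x^*)$ from the Gaussian model. Let
$$X=\mathrm{Diag}(x^*),\qquad z=H_0^\dagger v,\qquad H'=\big(I-vv^\dagger/\|v\|^2\big)H_0 .$$
Let $\mathcal E$ be the span of eigenvectors for the $d$ smallest eigenvalues of $H'^\dagger H'$.

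*Step 2.* Let $\varsigma_j=\mathrm{sign}(\mathrm{Im}(z_j))$ and $\omega_j=e^{\mathrm i\varsigma_j\phi}$. Form $B\in\mathbb C^{n\times d}$ with rows
$$B_j=\frac1{\sqrt2}\Big(\frac{\omega_j-1}{a'}A_j+\frac{-\omega_j-1}{a''}A_{n+j}\Big).$$
Under either distribution, $B$ has rank $d$ almost surely.

*Step 3.* Draw $U$ uniformly among the unitary matrices that map the range of $B$ onto $\mathcal E$. Set
$$H=\big(vz^\dagger/\|v\|^2+H'U\big)X^\dagger,\qquad r=Hx^*+v .$$
Then $X^\dagger H^\dagger v=z$, in agreement with section 2.

The test runs the decoder on $(H,r)$ for $\exp(n^{1-\gamma\alpha-\varepsilon})$ operations. It accepts if the decoder halts and returns $x^*$.

**The case $A\sim\mathbb P_0$.** The numbers $(\omega_j-1)/a'$ and $(-\omega_j-1)/a''$ have modulus one and a purely imaginary ratio. Hence, given $(H_0,v,x^*)$, the entries of $B$ are i.i.d. $\mathcal{CN}(0,1)$. The range of $B$ is then a uniform subspace, so $U$ is Haar distributed and independent of $(H_0,v,x^*)$.

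Given $v$, the matrix $H'$ is independent of $z$, and its law is invariant under right multiplication by unitary matrices. It follows that $(H,v,x^*)$ has exactly the law of the Gaussian model. By Proposition 4.2, the test accepts with probability at least $\pi_n-o(1)$, where $\pi_n$ is the probability that the decoder halts in time.

**The case $A\sim\mathbb P_1$.** Define
$$y_j=\begin{cases}(\omega_j-1)\beta_j+(-\omega_j-1)\beta_{n+j},&\text{if }\beta_j\beta_{n+j}=0,\\0,&\text{otherwise.}\end{cases}$$
Since $\pm\omega_j\in\mathcal X$, we have $y\in\mathcal D^n$. We show that $x^*+Xy$ is better than $x^*$ with high probability.

Let $y^\circ=\sqrt{2\rho}\,Bg$, and recall that $Ag=\xi$. The difference $y_j-y_j^\circ$ has three sources: centering terms of size $O(\rho)$, Gaussian terms of variance $O(\rho^2)$, and a bounded term on the event $\beta_j\beta_{n+j}=1$, which has probability $O(\rho^2)$. Therefore
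$$\mathbb E\|y-y^\circ\|^2=O(n\rho^2),\qquad\mathbb E\|y^\circ\|^2=O(n\rho).$$

The matrix $H'^\dagger H'$ is distributed as $Q$ for a channel with $m-1$ outputs. By Lemma 4.1, with high probability its eigenvalues on $\mathcal E$ are at most $\rho$. Also $\|H'\|\le3$ with high probability. Since $Uy^\circ\in\mathcal E$, on these events
$$\|H'Uy\|^2\le2\rho\|y^\circ\|^2+18\|y-y^\circ\|^2=O_P(n\rho^2).\tag{5.2}$$

For $\omega=e^{\mathrm i\vartheta}\ne1$, we have $(\omega-1)/|\omega-1|^2=-\frac12+\frac{\mathrm i}2\cot(\vartheta/2)$. Applying this to $\pm\omega_j$ gives, for both choices of $(\phi,\tau)$,
$$\mathbb E[y_j\mid v,z]=\rho(-1+\mathrm i\chi\varsigma_j)+O(\rho^2).$$
Given $v$, the $z_j$ are i.i.d. $\mathcal{CN}(0,\hat\sigma^2)$, where $\hat\sigma^2=\|v\|^2/n=(1+o_P(1))\sigma^2$. Hence the variables $\bar z_jy_j$ are conditionally i.i.d., with mean $\rho\chi\hat\sigma/\sqrt\pi+O(\rho^2\hat\sigma)$ and second moment $O(\rho\hat\sigma^2)$. By (5.1), $\rho=o(\chi)$ and $n\rho\chi^2\ge n\rho^3\to\infty$. Chebyshev's inequality therefore gives
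$$z^\dagger y=(1+o_P(1))\,n\rho\chi\sigma/\sqrt\pi.\tag{5.3}$$

The columns of $H'$ are orthogonal to $v$. Combining (2.1), (5.2), and (5.3), we obtain
$$\begin{aligned}F(x^*+Xy)-F(x^*)&=\|H'Uy\|^2+\frac{|z^\dagger y|^2}{\|v\|^2}-2\,\mathrm{Re}(z^\dagger y)\\&=O_P(n\rho^2)-\Big(\frac2{\sqrt\pi}+o_P(1)\Big)n\rho\chi\sigma .\end{aligned}$$
This is negative with high probability, because $\rho=o(\chi\sigma)$. An exact decoder cannot then return $x^*$, so the test accepts with probability $o(1)$.

Comparing the two cases, Hypothesis 5.1 forces $\pi_n=o(1)$. ∎

## 6. Conclusions

We constructed an exact decoder for square Gaussian channels that runs, with high probability, in time $\mathrm{poly}(n)\exp(\widetilde O(n/\mathrm{SNR}^\gamma))$, where $\gamma=7/3$ for QPSK and $\gamma=7/4$ for $M=2^l\ge8$. Under Hypothesis 5.1, neither exponent can be improved when the SNR is a fixed positive power of $n$. In that range a linear filter already finds the transmitted vector, so all of the superpolynomial cost lies in proving optimality. The results are asymptotic, the logarithmic factors have not been optimized, and we make no claim of practical efficiency. It remains open to derive Hypothesis 5.1 from a standard assumption and to determine the exponent at fixed SNR.

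## Appendix A. Proof of Lemma 4.1

Write $K=K_\lambda$, let $h_j$ be the $j$-th column of $H$, and let
$$G_j=\lambda(HH^\dagger-h_jh_j^\dagger+\lambda I)^{-1}.$$
The identity $K=I-H^\dagger(HH^\dagger+\lambda I)^{-1}H$ and the Sherman–Morrison formula give
$$K_{jj}\,(\lambda+h_j^\dagger G_jh_j)=\lambda .$$

The matrix $G_j$ is independent of $h_j$ and satisfies $0\preceq G_j\preceq I$. It differs from $\lambda(HH^\dagger+\lambda I)^{-1}$ by a matrix of rank at most one and norm at most one. Hence $|\mathrm{Tr}\,G_j-\mathrm{Tr}\,K|\le|m-n|+1$. By Bernstein's inequality, with high probability, for all $j$,
$$h_j^\dagger G_jh_j=\frac{\mathrm{Tr}\,G_j}n+O\big(\sqrt{L/n}\big)=\frac{\mathrm{Tr}\,K}n+O(n^{-1/5}).$$

Both $n^{-1/5}$ and $\lambda$ are $o(\sqrt\lambda)$. Writing $\mathrm{Tr}\,K=tn\sqrt\lambda$, we get $K_{jj}(t+o(1))=\sqrt\lambda$ uniformly in $j$. Averaging over $j$ gives $t(t+o(1))=1$. Thus $t=1+o(1)$ and $K_{jj}=(1+o(1))\sqrt\lambda$, which proves the first claim.

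For fixed $j$, the vector $(K_{ij})_{i\ne j}\in\mathbb C^{n-1}$ has a unitarily invariant law, and its squared norm is at most $(K^2)_{jj}\le K_{jj}$. A coordinate of a uniform unit vector in $\mathbb C^{n-1}$ has squared modulus above $4L/(n-2)$ with probability at most $n^{-4}$. A union bound proves the second claim.

For $x>\lambda$, we have $\frac{\lambda/16}{x+\lambda/16}\le\frac18\cdot\frac\lambda{x+\lambda}$. Hence the number of eigenvalues of $Q$ in $[0,\lambda]$ is at least
$$\mathrm{Tr}\,K_{\lambda/16}-\tfrac18\mathrm{Tr}\,K_\lambda=\big(\tfrac18+o(1)\big)n\sqrt\lambda .\qquad∎$$

## Appendix B. Proof of Proposition 5.2

We follow the Hermite expansion in [15, Lemma 6.4]. Constants here may depend on $a'$ and $a''$. Let $\mathsf h_k$ be the orthonormal Hermite polynomials, and let $c_{i,k}=\mathbb E\,\mathsf h_k(\xi_i)$. For a unit vector $g$, put
$$\Lambda_g(A)=\sum_{k_1+\dots+k_{2n}\le k_0}\ \prod_{i=1}^{2n}c_{i,k_i}\mathsf h_{k_i}(A_ig).$$
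For $\deg f\le k_0$, we have $\mathbb E_1[f\mid g]=\mathbb E_0[f\Lambda_g]$. This is checked on the Hermite basis in coordinates whose first axis is $g$. Moreover, $\mathbb E_0[\mathsf h_j(A_ig)\mathsf h_k(A_ig')]$ equals $(g^\top g')^k$ if $j=k$, and zero otherwise. Let $g'$ be an independent copy of $g$. The supremum in the proposition then equals
$$\mathbb E_0(\mathbb E_g\Lambda_g)^2=\sum_{k=0}^{k_0}\Phi_k\,\mathbb E(g^\top g')^k\le1+\sum_{k=1}^{k_0}\Phi_k\,(k/d)^{k/2},\tag{B.1}$$
where $\Phi_k$ is the coefficient of $t^k$ in $\Phi(t)=\prod_i\sum_{j\ge0}c_{i,j}^2t^j$.

We have $c_{i,0}=1$, $c_{i,1}=0$, and $c_{i,2}^2\le\tau^2$. The recurrence $\sqrt{k+1}\,\mathsf h_{k+1}(x)=x\,\mathsf h_k(x)-\sqrt k\,\mathsf h_{k-1}(x)$ gives $|\mathsf h_k(x)|\le(1+|x|)^k$. The Hermite generating function then gives
$$\big|\mathbb E\,\mathsf h_k(x+\sqrt{\rho_i}\,\zeta_i)\big|=(1-\rho_i)^{k/2}\Big|\mathsf h_k\Big(\frac x{\sqrt{1-\rho_i}}\Big)\Big|\le(1+|x|)^k .$$
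Take $x=a_i(\beta_i-\rho_i)/\sqrt\rho$. Then $|x|\le C$ if $\beta_i=0$. On the event $\beta_i=1$, which has probability $O(\rho)$, we have $|x|\le C/\sqrt\rho$. Hence $c_{i,k}^2\le\rho^2(C_0/\rho)^k$ for all $k\ge3$ and some constant $C_0$. For $0<t\le\rho/(2C_0)$, it follows that
$$\Phi_k\le t^{-k}\Phi(t)\le t^{-k}\exp\big(2n\tau^2t^2+Cnt^3/\rho\big).$$

Choose $t=R\sqrt{k/d}$. The $k$-th term of the last sum in (B.1) is at most
$$R^{-k}\exp\Big(k\big[2R^2n\tau^2/d+CR^3\sqrt{k_0/D}\,\big]\Big).$$
Since $d\le n$, we have $t/\rho\le R\sqrt{k_0/D}$. We can therefore let $R\to\infty$ so slowly that $t\le\rho/(2C_0)$ and the bracket is at most one. The sum is then at most $\sum_{k\ge1}(e/R)^k=o(1)$. The constant polynomial attains the value one, which completes the proof. ∎
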